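# WHEN SIMPLICITY KEEPS PACE WITH A CLAIRVOYANT ADVISER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kelly's Ockham efficiency theorem concerns problems that meet four structural restrictions. In such problems, the convergent strategies that always minimize worst-case timed retractions are exactly those that accept an answer only when it is uniquely simplest and keep it while it remains so. The competitors in that theorem, and in its extension to random strategies, learn about the world only from the data. I give them signals from an adviser who knows the whole future, requiring only that they converge whichever admissible law for the signals the adviser selects. For Kelly's class of problems, the equivalence survives if and only if the source of signals is *prompt*: given any possible event at a finite stage, every stopping time that is almost surely finite under each law is bounded in probability uniformly over the laws. A free choice among finitely many signals at each stage is prompt. In every solvable problem, moreover, prompt advice can be dispensed with, world by world, at an arbitrarily small relative cost in the expected number of retractions. For arbitrary sources, and problems that have a cycle-free solution, advice multiplies each finite minimax retraction count by exactly $1-\theta$, where $\theta$ measures the failure of uniformity.

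## 1 THE PUZZLE OF THE HUNCH

Why should a scientist with good hunches defer to Ockham's razor? Kelly [6] defends the razor without supposing that simplicity is a sign of truth. A scientist who converges to the truth can be made to accept the simplest answer sooner or later, so one who begins elsewhere can be charged an extra retraction. But that argument compares strategies that have nothing to go on except the data. A realist may reply that scientists also have judgment, and that judgment may be correlated with facts that the data have not yet revealed. Perhaps the razor wins only because its best opponents were not invited.

Later work has extended the argument considerably. It grew out of Schulte's study of mind changes [11], and Luo and Schulte [9] characterize optimal learners topologically. Kelly [7] develops the account of complexity and cost further. Genin and Kelly [4] connect a topological notion of simplicity with reversals and cycles of opinion. The closest predecessor of this paper is the theorem of Kelly and Mayo-Wilson [8], which admits competitors who randomize. In all of these results, however, a competitor's behavior depends on the world only through the data. Dice have no foresight.

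Advice has been studied for other purposes. Freivalds and Wiehagen [3] give learners additional information that is guaranteed to be correct. No defense of the razor could withstand arbitrary information of that sort, since it might be the answer itself. More suitable is the *untrusted* advice of Angelopoulos et al. [1], who assess an online algorithm both under the best advice and under the worst. I borrow that arrangement. The competitor must converge however the adviser behaves, but she is charged only the costs she incurs when the adviser is as helpful as possible.

This paper determines exactly which sources of advice leave Kelly's theorem standing. His theorem is the special case in which there are no signals.

## 2 ILLUSTRATION: MARBLES AND WHISPERS

In Kelly's *counting problem*, a device releases at most one marble per day and finitely many in all, and the task is to converge to the total. Reporting the current count costs at most $k$ retractions when the total is $k$.

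Now let an adviser who knows the entire schedule whisper one bit to your rival each day. He can spell out the total and the date of every marble. It seems that she need never retract: he says "wait" until the last marble is out, and then "go". But he might say "wait" forever, so that plan makes her convergence depend on his good will.

No other plan helps. In the world without marbles, consider the finite strings of whispers along which she has not yet said 0. They form a binary tree, which has no infinite branch because she converges under every stream of whispers. By König's lemma the tree is finite. So there is a date by which she has said 0 *whatever he whispers*. Let the first marble appear after that date, and repeat the argument for 1, for 2, and so on. The result is a world with $k$ marbles in which she retracts at least $k$ times under every stream of advice.

Suppose instead that the adviser hands her a single natural number at the outset. She can keep silent for that many days and then report the current count. She converges whichever number she receives, and she never retracts if the number is large enough.

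So infinitely many bits save nothing, whereas one number saves everything. What matters is whether the adviser can keep her waiting arbitrarily long without being able to keep her waiting forever. The use of compactness to eliminate advice has a precedent in computable analysis, in the quotient theorem of Brattka, de Brecht and Pauly [2]. Here it must be adapted to preserve retraction costs and to cover chance signals.

## 3 SIMPLICITY DEFINED

The definitions in this section, except the last, are Kelly's [6]. A *problem* consists of a set $K$ of infinite input sequences, called *worlds*, and a partition $\Pi$ of $K$ into *answers*. At *stage* $m$ of world $w$, the first $m$ inputs $w|m$ have been seen. Let $K_e$ be the set of worlds extending the finite sequence $e$, always assumed non-empty. Let $|e|$ be the length of $e$, and let $e_-$ be $e$ without its last entry. An *unaided strategy* assigns an answer or "?" to each $e$. It is an *unaided solution* if it converges to the true answer in each world.

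A *pattern* is a finite sequence of answers without immediate repetitions. In the forcing game for pattern $g$ at $e$, the scientist's outputs alternate with nature's inputs. Nature wins if the inputs form a world in $K_e$ and the scientist either fails to converge to the truth or produces $g$ as a subsequence from $e$ onward. The pattern is *forcible* at $e$ if nature has a winning strategy. Let $\Delta_e$ consist of the patterns $g$ forcible at $e$ that are initial segments of every pattern forcible at $e$ of which they are subsequences.

Write $*$ for concatenation. A non-empty $e$ is an *anomaly* if there is a pattern $A*g$ such that $A*g*h\in\Delta_{e_-}$ for all $h\in\Delta_e$, and no member of $\Delta_e$ begins with $A$. The *complexity class* $C_e(k)$ contains the worlds in $K_e$ with exactly $k$ anomalies properly after $e$. An answer is *simplest* at $e$ if it contains a world of $K_e$ with the fewest such anomalies.

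An output at $e$ is *Ockham* if it is "?" or a simplest answer. It is *symmetrical* if it is "?" or the uniquely simplest answer. It is *stalwart* unless it differs from the output at $e_-$ although that output is uniquely simplest at $e$.

Call a problem *regular* if it meets Kelly's four restrictions:

1. Every forcing game is determined.
2. Every pattern forcible at $e$ is a subsequence of a member of $\Delta_e$.
3. If $A*B*g\in\Delta_e$, then $B*g\in\Delta_{e'}$ for some proper extension $e'$ of $e$ that adds exactly one anomaly.
4. Some unaided solution is symmetrical everywhere.

A problem is *nested* if it has a uniquely simplest answer at every $e$. The counting problem is regular and nested, and its anomalies are the appearances of marbles.

Finally, adapting [4], call an unaided solution *cycle-free* if in no world does it produce an answer, then a different answer, and later the first again. Reporting the current count is cycle-free.

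## 4 ADVICE DEFINED

Let $\Omega$ be a measurable space with a filtration $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$, where $\mathcal F_m$ represents the signals received by stage $m$. A *source* is a non-empty set $\mathcal P$ of probability laws on $\Omega$. The adviser inspects the world and then chooses a law from $\mathcal P$. If the laws are point masses, he chooses the signals outright.

A *strategy* $\sigma$ assigns to each $e$ an $\mathcal F_{|e|}$-measurable random output $\sigma(e)$ with countably many possible values. It is a *solution* if, for every $w\in K$ and every $P\in\mathcal P$,
$$P\big(\sigma(w|m)\text{ is the answer true in }w\big)\longrightarrow 1 .$$
Unaided solutions count as solutions that ignore the signals.

A *waiting rule* for $\mathcal P$ is a stopping time $\tau$ that is almost surely finite under each law in $\mathcal P$. The *stalling index* of the source is
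$$\theta(\mathcal P)=\sup_{\tau}\ \lim_{m\to\infty}\ \sup_{P\in\mathcal P}P(\tau>m),$$
where $\tau$ ranges over waiting rules. It is the chance with which the adviser can prolong, past any given date, a wait that is bound to end.

An event $E$ belonging to some $\mathcal F_n$ is *possible* if some law in $\mathcal P$ gives it positive probability. The source that remains after $E$ is
$$\mathcal P_E=\{P(\,\cdot\mid E):P\in\mathcal P,\ P(E)>0\}.$$
A solution for $\mathcal P$ is also a solution for $\mathcal P_E$. Call $\mathcal P$ *prompt* if $\theta(\mathcal P_E)=0$ for every possible $E$. A source with just one law is prompt, so ordinary randomization is included.

For discrete signals the index can be computed without reference to stopping times. Let $\Omega=S^\omega$ with $S$ countable and discrete, and let $\mathcal F_m$ be generated by the first $m$ signals. Let $S^*$ be $S$ if $S$ is finite, and its one-point compactification otherwise. Let $\mathcal P^*$ be the weak closure of $\mathcal P$ among the laws on the compact space $\Omega^*=(S^*)^\omega$.

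**Proposition 1 (the index computed)** *For discrete signals,*
$$\theta(\mathcal P)=\sup\{Q(F): Q\in\mathcal P^*,\ F\subseteq\Omega^*\text{ closed},\ P(F)=0\text{ for all }P\in\mathcal P\}.$$

**Corollary 2 (examples)**

1. *Let the adviser choose any stream from a non-empty set $H\subseteq S^\omega$. The source is prompt if $H$ is compact, and otherwise has index 1.*
2. *Let the signals be independent tosses of a coin whose bias the adviser chooses from a non-empty set $J\subseteq(0,1)$. The source is prompt if $J$ is compact, and otherwise has index 1.*
3. *Every number in $[0,1]$ is the index of some source.*

## 5 EFFICIENCY DEFINED

A strategy *retracts* at stage $m\geq1$ if its output at $m-1$ is an answer and its output at $m$ is something else. Let $R_t(\sigma,w)$ be the number of its retractions in $w$ at stages $t$ and later, and let $R=R_0$ be the total.

These numbers encode Kelly's *timed retractions*. He ranks one list of retraction times below another when its entries can be matched, in order, with entries of the other that are at least as late. Matching from the last entry backward shows that this holds exactly when, for each $t$, the first list has no more entries $\geq t$ than the second. An entry $\omega$ in one of his bounds counts for every $t$.

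An *occasion* for $\sigma$ is a pair $(e,E)$ such that $E\in\mathcal F_{|e|}$ is possible and the outputs of $\sigma$ along $e$, including the output at $e$, are constant on $E$. These outputs form the *record*. The record determines whether $\sigma$ is Ockham, symmetrical or stalwart on that occasion. A *rival* is any solution that agrees with $\sigma$ on $E$ at all proper initial segments of $e$. For a non-empty $X\subseteq K_e$, the *profile* of a rival $\sigma'$ over $X$ is the following function of $t$:
$$b_{\sigma'}(X,t)=\sup_{w\in X}\ \inf_{P\in\mathcal P_E}\ \mathbb E_P\,R_t(\sigma',w).$$
The order of the operations expresses clairvoyance: the adviser moves after the whole world has been fixed. Abbreviate $b_{\sigma'}(C_e(k),t)$ to $b_{\sigma'}(k,t)$. Profiles are compared pointwise, so one is *smaller* than another if it is nowhere greater and somewhere less.

On a given occasion, with attention confined to non-empty complexity classes, solution $\sigma$ is:

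1. *efficient* if in each class its profile is less than or equal to that of every rival;
2. *weakly beaten* if some rival's profile is less than or equal to its own in each class and smaller in some class;
3. *strongly beaten* if some rival's profile is smaller in each class.

When $\Omega$ has a single point, these are Kelly's definitions. Note that past signals remove no worlds from the classes, since every law is admissible in every world.

## 6 WHAT ADVICE IS WORTH

The results of this section do not assume regularity. All proofs are in the appendix. The first result compares strategies in each world separately, so it involves neither complexity classes nor worst cases.

**Proposition 3 (advice can be imitated)** *Let $\sigma$ be a solution, let $\theta=\theta(\mathcal P)$, and let $0<\varepsilon<1$. There is an unaided solution $\pi$ such that, for all $w\in K$ and all $P\in\mathcal P$:*

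1. *$\mathbb E_P R(\sigma,w)\geq(1-2\theta-\varepsilon)\,R(\pi,w)$;*
2. *if $\theta=0$, then $R(\sigma,w)\geq R(\pi,w)$ with $P$-probability at least $1-\varepsilon$;*
3. *if the problem has a cycle-free unaided solution, then $\mathbb E_P R(\sigma,w)\geq(1-\theta-\varepsilon)\,R(\pi,w)$.*

For the whispering adviser of section 2, all probabilities are 0 or 1. So in any solvable problem, each advised solution is matched by a single unaided solution that retracts no more often in any world, under any stream of whispers.

**Proposition 4 (advice can be used)** *Let $\pi$ be an unaided solution, let $\theta=\theta(\mathcal P)$, and let $\varepsilon>0$. There is a solution $\sigma$ such that, for all $w\in K$,*
$$\inf_{P\in\mathcal P}\mathbb E_P R(\sigma,w)\leq(1-\theta+\varepsilon)\,R(\pi,w).$$

**Corollary 5 (the exact worth of advice)** *Suppose that the problem has a cycle-free unaided solution. Let $X\subseteq K$ be non-empty, and suppose that the least worst-case retraction count $v$ of an unaided solution over $X$ is finite. Then*
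$$\inf_{\sigma}\ \sup_{w\in X}\ \inf_{P\in\mathcal P}\ \mathbb E_P R(\sigma,w)=(1-\theta(\mathcal P))\,v,$$
*where $\sigma$ ranges over all solutions.*

Thus $k$ marbles cost $(1-\theta)k$ retractions, whatever the source. In problems without a cycle-free solution, one well-placed delay can save two retractions, and the factor 2 in proposition 3 cannot be reduced. Let the *parity problem* ask only whether the total number of marbles is even or odd.

**Proposition 6 (the general bound is sharp)** *For each $\lambda\in(0,1/2]$ there are a source of index $\lambda$ and a solution $\sigma$ to the parity problem such that $\inf_P\mathbb E_PR(\sigma,w)\leq(1-2\lambda)k+\lambda$ whenever $w$ presents $k$ marbles. Every unaided solution retracts at least $k$ times in some such world.*

The imitator in proposition 3 may retract later than the strategy it imitates. Nevertheless, a source of index zero cannot overturn efficiency even when timing counts, however the worlds are grouped.

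**Proposition 7 (efficiency transfers)** *Let $(e,E)$ be an occasion for an unaided solution $\sigma$, with $\theta(\mathcal P_E)=0$, and let $X\subseteq K_e$ be non-empty. If the profile of $\sigma$ over $X$ is less than or equal to that of every unaided rival, then it is less than or equal to that of every rival.*

## 7 THE MAIN RESULTS

Throughout this section the problem is regular, $\sigma$ is a solution, and $(e,E)$ is an occasion for $\sigma$. The first result says that a violator loses even if she has the best advice and her opponent has none.

**Proposition 8 (advice does not excuse violations)** *Suppose that $\theta(\mathcal P_E)=0$.*

1. *If $\sigma$ violates Ockham's razor or stalwartness at $(e,E)$, then it is strongly beaten there by an unaided rival.*
2. *If the record violates symmetry for the first time at $e$, then $\sigma$ is weakly beaten at $(e,E)$ by an unaided rival.*

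**Proposition 9 (efficiency against advised rivals)** *Suppose that $\theta(\mathcal P_E)=0$. Then $\sigma$ is efficient at $(e,E)$ under either of these conditions:*

1. *$\sigma$ is stalwart and symmetrical on every occasion;*
2. *the problem is nested, and $\sigma$ is stalwart and Ockham on every occasion $(e',E')$ such that $e'$ extends or equals $e$ and $E'\subseteq E$.*

The upper bounds behind these propositions hold under every law, and the lower bounds hold under the most favorable one. So both propositions remain true if the infimum in the profiles is replaced by any fixed assignment of laws in $\mathcal P_E$ to worlds. The adviser may be helpful, erratic or hostile.

The hypothesis on the source cannot be weakened.

**Proposition 10 (stalling defeats unaided solutions)** *If $\theta(\mathcal P_E)>0$ and $C_e(k)$ is non-empty for some $k\geq1$, then no unaided solution is efficient at $(e,E)$.*

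Together these give the promised extension of corollaries 59 and 60 of [6], along with its exact scope.

**Corollary 11 (Ockham efficiency theorem with advice)** *Let the problem be regular and the source prompt. For each solution $\sigma$, the following are equivalent:*

1. *$\sigma$ is efficient on every occasion;*
2. *$\sigma$ is weakly beaten on no occasion;*
3. *$\sigma$ is stalwart and symmetrical on every occasion.*

*If the problem is also nested, these are equivalent to each of the following:*

4. *$\sigma$ is strongly beaten on no occasion;*
5. *$\sigma$ is stalwart and Ockham on every occasion.*

*Conversely, for every source that is not prompt, (3) fails to imply (1) in the counting problem.*

A source that can stall rewards the scientist for letting it decide when she speaks. It need not reward her for adopting complex answers.

**Proposition 12 (the razor outlasts promptness)** *Let the source be arbitrary, and let the regular problem have a cycle-free unaided solution. Suppose that at $(e,E)$ the strategy $\sigma$ produces an answer that is not simplest and does not merely repeat its previous output. Then, for every non-empty $C_e(k)$,*
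$$b_\sigma(k,0)\ \geq\ \inf_{\sigma'}b_{\sigma'}(k,0)+1-\theta(\mathcal P_E),$$
*where $\sigma'$ ranges over the rivals that are Ockham on $E$ from $e$ onward.*

## 8 CONCLUSION AND PROSPECTS

Kelly's argument does not depend on denying that scientists have insight beyond their data. In regular problems it withstands an adviser who knows everything, provided that the source is prompt and that the scientist would still reach the truth if the adviser misused it. Promptness is exactly what is needed. Where it fails, and a cycle-free solution exists, the whole minimax saving in total retractions can be approached by using the advice only to decide when to start speaking.

Three questions remain. (1) Corollary 11 retains Kelly's restrictions and his measure of cost, and I have not considered the number of errors, which [8] also treats. (2) In problems without a cycle-free solution, propositions 3 and 4 leave the worth of a particular source between two bounds, and a finer index is needed to locate it. (3) If the admissible laws vary with the world, the signals become partly evidence. The definition of simplicity should then take account of them.

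## 9 APPENDIX

The following facts about regular problems are quoted from [6].

**(K1)** $C_e(0)$ is non-empty (lemma 67). Hence the simplest answers at $e$ are those that meet $C_e(0)$.

**(K2)** If $C_e(k)$ is non-empty, then $\Delta_e$ contains a pattern of length at least $k+1$ (lemma 63). The first entry of a non-empty member of $\Delta_e$ is simplest at $e$ (lemma 65).

**(K3)** If $A$ is uniquely simplest at $e_-$ but not at $e$, then $e$ is an anomaly (lemma 68).

**(K4)** Let $\pi$ be an unaided solution, let $g\in\Delta_e$ have length at least $k+1$, and let $m$ be a natural number. There is a world in $C_e(k)$ in which, after $e$, $\pi$ produces the first $k+1$ entries of $g$ in order, each $m$ times in succession (lemma 69).

One more fact is drawn from Kelly's proof of his proposition 57.

**(K5)** Under the hypothesis of (K3), no member of $\Delta_e$ begins with $A$.

To see this, let $A'*g$ witness the anomaly. Since $\Delta_e$ is non-empty, $A'$ begins a member of $\Delta_{e_-}$. By (K2), $A'=A$.

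In a regular problem, let $\rho$ produce the uniquely simplest answer when there is one and "?" otherwise. It is stalwart and symmetrical, and it is a solution by restriction 4.

Given an occasion $(e,E)$, let $n=|e|$, and let $a$ be the recorded output at $e_-$, or "?" if $n=0$. For $t<n$, every rival's profile at $t$ is its profile at $n$ plus a constant fixed by the record. So profiles need only be compared at $t\geq n$.

In a regular problem, let $\rho_e$ be the unaided rival that repeats the record on proper initial segments of $e$ and agrees with $\rho$ elsewhere. Put $\delta=1$ if $a$ is an answer that is not uniquely simplest at $e$, and $\delta=0$ otherwise. Define
$$u(k,n)=k+\delta,\qquad u(k,t)=k\quad\text{for }t>n.$$

*Proof of proposition 1.* Let $\tau$ be a waiting rule, and let $\lambda=\lim_m\sup_PP(\tau>m)$. Enumerate the finite strings $h$ over $S$ such that $\tau\leq|h|$ on all streams beginning with $h$. Let $U_j$ be the union of the cylinders in $\Omega^*$ determined by the first $j$ strings, or by all of them if there are fewer. Each $U_j$ is clopen. The set $F=\Omega^*\setminus\bigcup_jU_j$ is closed and is null under every law in $\mathcal P$.

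For fixed $j$ and large $m$, the event $\tau>m$ misses $U_j$, so $\sup_PP(\Omega^*\setminus U_j)\geq\lambda$. The probability of a clopen set is weakly continuous, and $\mathcal P^*$ is compact. Hence the sets $\{Q\in\mathcal P^*:Q(\Omega^*\setminus U_j)\geq\lambda\}$ are non-empty, compact and decreasing. Any $Q$ in their intersection has $Q(F)\geq\lambda$.

Conversely, let $F$ be closed and null under every law in $\mathcal P$, and let $Q\in\mathcal P^*$. Write the complement of $F$ as an increasing union of clopen sets $V_m$. A clopen set depends on finitely many coordinates. So, by starting with the empty set and repeating terms, we may suppose that $V_m$ depends only on the first $m$. Then $\tau(x)=\min\{m:x\in V_m\}$ is a waiting rule, and for every $m$,
$$\sup_PP(\tau>m)\geq Q(\Omega^*\setminus V_m)\geq Q(F).\qquad\blacksquare$$

*Proof of corollary 2.* By proposition 1, a weakly compact source has index 0.

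(1) If $H$ is compact and $E$ is possible, then $\mathcal P_E$ consists of the point masses on the compact set $H\cap E$, and so is weakly compact. If $H$ is not compact, it has a limit point $x\in\Omega^*\setminus H$. Take $F=\{x\}$ and let $Q$ be the point mass at $x$.

(2) If $J$ is compact, then each $\mathcal P_E$ is a continuous image of $J$. Otherwise let $q\in[0,1]\setminus J$ be a limit point of $J$, and let $Q\in\mathcal P^*$ be the law with bias $q$. Let $F_N$ be the closed set of streams whose relative frequency of heads after $m$ tosses differs from $q$ by at most $m^{-1/4}$, for all $m\geq N$. By the strong law, $F_N$ is null under each bias in $J$. By Hoeffding's inequality [5], $Q(F_N)\geq1-\sum_{m\geq N}2e^{-2\sqrt m}$, which tends to 1. (This is the familiar construction of a test of power one; cf. [10].)

(3) For $j\geq1$, let $P_j$ give mass $\lambda$ to the constant stream $j$ and mass $1-\lambda$ to the constant stream 0. If $\lambda<1$, every waiting rule is finite on the latter stream, so the index is at most $\lambda$. The rule that stops at stage $j+1$ when the first signal is $j$ attains $\lambda$. ■

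*Proof of proposition 3.* Fix a law in $\mathcal P$. Let $\gamma(e)$ be the answer that $\sigma(e)$ takes with probability greater than $1/2$ under that law, or "?" if there is none. Then $\gamma$ is an unaided solution. If a cycle-free unaided solution exists, use it as $\gamma$ instead. Apply lemma 13 with $e$ empty, $t=0$ and initial output "?". ■

*Proof of proposition 4.* Apply lemma 14 with $e$ empty, $E=\Omega$, and $\pi$ in the role of both given solutions. Since no retraction occurs at stage 0, $R_1=R$. ■

*Proof of corollary 5.* Proposition 4, applied to an unaided solution attaining $v$, gives the upper bound. Proposition 3.3 gives the lower bound when $\theta<1$, and that bound is trivial when $\theta=1$. ■

*Proof of proposition 6.* Call two binary streams *disjoint* if they never have a 1 in the same place. For disjoint $x,y$, let $P_{x,y}$ be the mixture of the point masses at $x$, at $y$ and at the all-zero stream, with weights $\lambda$, $\lambda$ and $1-2\lambda$. Let $\mathcal P$ consist of those $P_{x,y}$ for which $x$ and $y$ each have infinitely many zeros.

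Every stream with infinitely many zeros is an atom of some law in $\mathcal P$. So a set that is null under all these laws contains only streams that are eventually 1. The disjoint pairs form a compact set, so each law in $\mathcal P^*$ is $P_{x,y}$ for some disjoint pair. At most one member of such a pair is eventually 1. By proposition 1, the index is at most $\lambda$. Taking $x$ to be all ones, $y$ all zeros and $F=\{x\}$ shows that it equals $\lambda$.

Let $\sigma$ begin with "?". On signal 0 it reports the current parity, and on signal 1 it repeats its previous output. It is a solution, because zeros recur under each law. Let $w$ present $k$ marbles, the last at stage $L$, with $L=0$ if there are none. Let $x$ have ones at just those stages $1\leq m<L$ at which the count is even, and define $y$ likewise for odd counts.

Under $x$, the only answer produced before $L$ is "odd". Under $y$, it is "even". So one of these streams yields no retractions and the other at most one. The all-zero stream yields at most $k$. This gives the stated bound. Against an unaided solution, nature withholds each marble until the solution has reported the current parity, and so obtains $k$ retractions. ■

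*Proof of proposition 7.* Let $\sigma'$ be a rival, let $t\geq n$, and let $0<\varepsilon<1$. Apply lemma 13 to $\sigma'$ and $\mathcal P_E$, with $\gamma=\sigma$. Take the initial output to be $a$ if $t=n$ and "?" if $t>n$. Complete the resulting rule $\pi$ by letting it produce "?" at stages $n,\dots,t-1$ of the worlds in $K_e$ and agree with $\sigma$ on sequences that do not extend $e$. Then $\pi$ is an unaided rival, so
$$(1-\varepsilon)\,b_\sigma(X,t)\leq(1-\varepsilon)\,b_\pi(X,t)\leq b_{\sigma'}(X,t).$$
Let $\varepsilon$ tend to 0. ■

*Proof of proposition 8.* By lemma 16, the profile of $\rho_e$ is at most $u$. Let $C_e(k)$ be non-empty. By (K2), choose a member of $\Delta_e$ of length at least $k+1$. Its first entry $D$ is simplest at $e$. Lemma 15.1 gives $b_\sigma(k,t)\geq k$ for all $t\geq n$.

Suppose that $\sigma$ violates the razor. Its answer at $e$ then differs from $D$, so lemma 15.2 gives
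$$b_\sigma(k,n)\geq b_\sigma(k,n+1)\geq k+1.$$
Its profile is therefore at least $u$, and strictly greater at $n+1$, in every non-empty class.

Suppose that $\sigma$ violates stalwartness. Then $\delta=0$, and $\sigma$ retracts at stage $n$ throughout $E$. Hence $b_\sigma(k,n)=1+b_\sigma(k,n+1)\geq k+1$. Its profile is at least $u$, and strictly greater at $n$, in every non-empty class. This proves (1).

For (2), the output $a$ is "?" or uniquely simplest at $e_-$. If $\delta=1$, then $D\neq a$ by (K5), and lemma 15.2 gives $b_\sigma(k,n)\geq k+1$. So the profile of $\sigma$ is at least $u$ in every non-empty class. Since its answer at $e$ is not uniquely simplest, (K1) supplies a world in $C_e(0)$ in which that answer is false. In that world it is retracted after stage $n$, almost surely under each law in $\mathcal P_E$. Thus $b_\sigma(0,n+1)\geq1>u(0,n+1)$. ■

*Proof of proposition 9.* Fix $w\in C_e(k)$ and $P\in\mathcal P_E$. For each $m\geq n$, the outputs of $\sigma$ along $w|m$ divide $E$ into countably many events in $\mathcal F_m$. Each one of positive probability yields an occasion. In a nested problem, Ockham outputs are symmetrical. So, under either hypothesis, $\sigma$ is almost surely stalwart and symmetrical in $w$ from stage $n$ onward. By lemma 16, its profile is at most $u$.

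Let $\sigma'$ be a rival, and choose $D$ as in the preceding proof. Lemma 15.1 gives $b_{\sigma'}(k,t)\geq k$ for all $t\geq n$. It remains to show that $b_{\sigma'}(k,n)\geq k+1$ when $\delta=1$. By lemma 15.2, it is enough that $a\neq D$.

Under hypothesis (2), $D$ is uniquely simplest at $e$ and $a$ is not. Under hypothesis (1), let $E'\in\mathcal F_{n-1}$ be the event that $\sigma$ produces its recorded outputs along $e_-$. It contains $E$, so $(e_-,E')$ is an occasion. Hence $a$ is uniquely simplest at $e_-$, and (K5) applies. ■

*Proof of proposition 10.* Let $\sigma$ be an unaided solution. By (K2) and (K4), with $m=n+2$, we have $b_\sigma(k,n+1)\geq k$. By (K3), $R_{n+1}(\rho,w)\leq k$ on $C_e(k)$. Lemma 14, with $\pi=\rho$ and $\varepsilon<\theta(\mathcal P_E)$, yields a rival $\sigma'$ with $b_{\sigma'}(k,n+1)<k$. ■

*Proof of corollary 11.* By the definitions and (K1), (1) implies (2) and (2) implies (4). By proposition 9, (3) implies (1).

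Suppose that (3) fails. A violation of stalwartness contradicts (2) by proposition 8.1. Given a violation of symmetry at $(e,E)$, let $e'$ be the shortest initial segment of $e$ at which the record violates symmetry, and let $E'\supseteq E$ be the event that $\sigma$ produces that record along $e'$. Proposition 8.2 applies at $(e',E')$, so again (2) fails.

In a nested problem, (5) is the same as (3), and (4) implies (5) by proposition 8.1.

If the source is not prompt, choose a possible $E\in\mathcal F_n$ with $\theta(\mathcal P_E)>0$, and any $e$ of length $n$ in the counting problem. Then $C_e(1)$ is non-empty. So $\rho$ satisfies (3) but, by proposition 10, is not efficient at $(e,E)$. ■

*Proof of proposition 12.* Put $\theta=\theta(\mathcal P_E)$, and let $r$ be the number of retractions in the record, including any at stage $n$. By (K2) and the cycle-free case of lemma 15.2, with $t=n+1$,
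$$b_\sigma(k,0)\geq r+(1-\theta)(k+1).$$
Let $\sigma'$ be the rival given by lemma 14 with $\pi=\rho$. It is Ockham on $E$ from $e$ onward. It can retract at stage $n$ only if $a$ is an answer, and in that case $\sigma$ retracts there too. Hence, by (K3), $b_{\sigma'}(k,0)\leq r+(1-\theta+\varepsilon)k$. Let $\varepsilon$ tend to 0. ■

**Lemma 13 (imitation)** *Let $\sigma$ be a solution for a source $\mathcal Q$ of index $\theta$, and let $\gamma$ be an unaided solution. Let $t\geq|e|$ and $0<\varepsilon<1$. Let the initial output $B_0$ be either "?" or an answer that $\sigma$ produces at stage $t-1$, almost surely under each law in $\mathcal Q$, in each world of $K_e$.*

*Then there is an unaided rule $\pi$ for stages $t,t+1,\dots$ of the worlds in $K_e$ that converges to the truth in each of them. If its output before stage $t$ is taken to be $B_0$, then for all $w\in K_e$ and $P\in\mathcal Q$:*

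1. *$\mathbb E_PR_t(\sigma,w)\geq(1-2\theta-\varepsilon)R_t(\pi,w)$;*
2. *if $\theta=0$, then $P\big(R_t(\sigma,w)\geq R_t(\pi,w)\big)\geq1-\varepsilon$;*
3. *if $\gamma$ is cycle-free, then $\mathbb E_PR_t(\sigma,w)\geq(1-\theta-\varepsilon)R_t(\pi,w)$.*

*Proof.* The rule keeps a current output, a marker $s$ and a counter $j$, initially $B_0$, $t$ and 1. At stage $m\geq t$, let $B=\gamma(w|m)$. The rule *adopts* $B$ if $B$ is an answer different from its current output and
$$P\big(\sigma(w|i)=B\text{ for some }i\text{ with }s\leq i\leq m\big)\geq1-\theta-\varepsilon2^{-j}\quad\text{for all }P\in\mathcal Q.$$
In that case it produces $B$, the interval $[s,m]$ becomes the $j$th *window*, $s$ is reset to $m+1$, and $j$ increases by one. Otherwise it repeats its current output. The test depends on $w|m$ and on no actual signals, so the rule is unaided.

*Convergence.* Let $A$ be true in $w$. From some stage on, $\gamma$ produces $A$, and thereafter nothing else can be adopted. So if $\pi$ fails to converge to $A$, its output is eventually constant and different from $A$, and $s$ and $j$ are eventually constant too. For that final $s$, let $\tau$ be the first stage $i\geq s$ at which $\sigma(w|i)=A$. Since $\sigma$ is a solution, $\tau$ is a waiting rule for $\mathcal Q$. Hence $\sup_PP(\tau>m)\leq\theta+\varepsilon2^{-j}$ for all large $m$. Then $A$ is adopted, which is a contradiction.

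*Costs.* Fix $w$ and $P$. Let $B_1,\dots,B_l$ be the answers adopted in $w$. There is nothing to prove if $l=0$. Let $G_j$ be the event that $\sigma$ produces $B_j$ in the $j$th window. On $G_j$, let $i_j$ be the first stage in that window at which it does so. By construction,
$$P(G_j)\geq1-\theta-\varepsilon2^{-j}.$$
If $B_0$ is an answer, let $G_0$ be the almost sure event that $\sigma$ produces it at stage $i_0=t-1$.

The retractions counted by $R_t(\pi,w)$ correspond to the indices $1\leq j\leq l$ for which $B_{j-1}$ is an answer. For such $j$, on $G_{j-1}\cap G_j$, the strategy $\sigma$ retracts at some stage in $(i_{j-1},i_j]$, because $B_{j-1}\neq B_j$. These intervals are disjoint and contain no stage earlier than $t$. Each event $G_{j-1}\cap G_j$ has probability at least $1-2\theta-\varepsilon$, which gives (1). If $\theta=0$, all the $G_j$ occur together with probability at least $1-\varepsilon$, which gives (2).

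If $\gamma$ is cycle-free, then $B_1,\dots,B_l$ are distinct, so all but $B_l$ are false in $w$. Convergence in probability implies that $\sigma$ almost surely produces the true answer at infinitely many stages. So, for $1\leq j<l$, almost surely on $G_j$ it retracts $B_j$ after stage $i_j$. These retractions are distinct, since they abandon distinct answers. If $B_0$ is an answer, then almost surely on $G_1$ there is also a retraction in $[t,i_1]$, which precedes all of those. Thus each retraction of $\pi$ is matched by its own retraction of $\sigma$ with probability at least $1-\theta-\varepsilon$. This gives (3). ■

**Lemma 14 (stalling)** *Let $(e,E)$ be an occasion for a solution $\sigma$, with $n=|e|$ and $\theta=\theta(\mathcal P_E)$. Let $\pi$ be an unaided solution and let $\varepsilon>0$. There is a rival $\sigma'$ whose output on $E$, from $e$ onward, is always "?" or the output of $\pi$, and which satisfies, for all $w\in K_e$,*
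$$\inf_{P\in\mathcal P_E}\mathbb E_PR_{n+1}(\sigma',w)\leq(1-\theta+\varepsilon)R_{n+1}(\pi,w).$$

*Proof.* Choose a waiting rule $\tau$ for $\mathcal P_E$ such that $\sup_{P\in\mathcal P_E}P(\tau>m)>\theta-\varepsilon$ for every $m$. On $E$, at each $e'$ extending or equal to $e$, let $\sigma'$ produce "?" if $|e'|<\tau$ and $\pi(e')$ otherwise. In all other cases let $\sigma'$ agree with $\sigma$. For every $P\in\mathcal P$ we have $P(E\cap\{\tau>m\})\to0$. So $\sigma'$ is a solution, and hence a rival.

Fix $w\in K_e$. On $E$, the strategy $\sigma'$ retracts at a stage $i>n$ only if $\tau<i$ and $\pi$ retracts at $i$. Choose $m$ beyond all the retractions of $\pi$ in $w$, and choose $P\in\mathcal P_E$ with $P(\tau>m)>\theta-\varepsilon$. Then
$$\mathbb E_PR_{n+1}(\sigma',w)\leq P(\tau\leq m)\,R_{n+1}(\pi,w),$$
which gives the bound. ■

**Lemma 15 (forcing despite advice)** *Let the problem be regular, let $\sigma'$ be a rival at $(e,E)$, possibly $\sigma$ itself, and let $\theta=\theta(\mathcal P_E)$. Put $\kappa=1-\theta$ if there is a cycle-free unaided solution, and $\kappa=1-2\theta$ otherwise. Let $g\in\Delta_e$ have length at least $k+1$ and first entry $D$.*

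1. *For each $t\geq n$, $b_{\sigma'}(k,t)\geq\kappa k$.*
2. *If $t\in\{n,n+1\}$, and throughout $E$ the output of $\sigma'$ at stage $t-1$ along $e$ is a fixed answer other than $D$, then $b_{\sigma'}(k,t)\geq\kappa(k+1)$.*

*Proof.* We may suppose that $0<\varepsilon<\kappa$. Apply lemma 13 to $\sigma'$ and $\mathcal P_E$, with $\gamma$ cycle-free if possible and $\gamma=\rho$ otherwise. Let $B_0$ be "?" in case (1) and the given answer in case (2). Complete $\pi$ to an unaided solution by letting it produce $B_0$ at stage $t-1$ of the worlds in $K_e$ (if $t\geq1$) and agree with $\rho$ wherever it is still undefined.

Apply (K4) with $m=t+1$. In the resulting $w\in C_e(k)$, the solution $\pi$ produces $D$ at some stage $i\geq t$, and afterwards the next $k$ entries of $g$. So it retracts at least $k$ times after $i$. In case (2) it also retracts at some stage in $[t,i]$.

The world $w$ was chosen without reference to any particular law. By lemma 13, $\mathbb E_PR_t(\sigma',w)\geq(\kappa-\varepsilon)R_t(\pi,w)$ for all $P\in\mathcal P_E$. So $b_{\sigma'}(k,t)$ is at least $(\kappa-\varepsilon)k$ in case (1) and at least $(\kappa-\varepsilon)(k+1)$ in case (2). Let $\varepsilon$ tend to 0. ■

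**Lemma 16 (the Ockham bound)** *Let the problem be regular and let $w\in C_e(k)$. Suppose that a sequence of outputs in $w$ follows the record before stage $n$ and is stalwart and symmetrical from stage $n$ onward. Then, for each $t\geq n$, it contains at most $u(k,t)$ retractions at stages $t$ and later.*

*Proof.* By stalwartness, a retraction at stage $n$ requires $\delta=1$. An answer retracted at a stage $m>n$ is uniquely simplest at $m-1$, by symmetry, and is not uniquely simplest at $m$, by stalwartness. So $w|m$ is an anomaly by (K3), and $w$ has just $k$ anomalies after $e$. ■
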